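# Sharp Thresholds for the Consistency of Likelihood-Weighted Error-Correction Objectives for Perfect Phylogenies

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-correction objectives infer a tree from noisy mutation data by minimizing the cost of the flips needed to obtain a perfect phylogeny. Satas, Myers and Shah showed that these objectives can be statistically inconsistent. They asked whether any error regime restores consistency on trees of arbitrary size with equal edge lengths, and when other methods are needed.

We locate the boundary between success and failure, in the worst case over trees. Consider a large number $n$ of cells, a fixed false negative rate $\alpha<1/2$, a false positive rate $\beta$, and flip costs given by the likelihood. If $\beta\le n^{-1/2-\delta}$ for a fixed $\delta>0$, the objective is consistent on every tree whose longest and shortest edges differ by at most a fixed factor $r<\kappa(\alpha)$. The constant $\kappa(\alpha)$ is explicit and best possible, and it equals $2/\alpha$ for $\alpha\le1/4$. Under these conditions the true tree is the unique optimum, with high probability, after $O(n\log n)$ mutations. No method does better in order, even on error-free data. If instead $\beta\ge n^{-1/2}$, the objective fails already on a caterpillar with equal edge lengths.

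Without false positives we also give a local condition for consistency that applies to trees of every size and to arbitrary edge lengths. The main tool is an injection that charges the dropouts absorbed by a competing tree to corrections that the same tree must make on the child edges.

**Keywords and phrases** Phylogenetics, Perfect Phylogeny, Minimum Flip, Statistical Consistency, Sample Complexity, Single-Cell Sequencing

## 1 Introduction

In a perfect phylogeny, the cells carrying each mutation form a clade, and the tree is easily read from error-free data [6]. Single-cell data contain many false negatives (dropouts) and some false positives. Many methods therefore search for the tree that fits the data after the cheapest set of corrections [2, 8, 11, 16].

Satas, Myers and Shah [13] showed that this principle is biased. For all positive error rates and all flip costs, there are edge lengths for which a wrong tree has smaller expected cost than the true tree. Their proofs concentrate length on a few edges. In their simulations, on up to nine leaves, failure was common for uneven lengths and rare for nearly equal lengths. They left open whether equal lengths guarantee consistency at all tree sizes in any error regime. More broadly, they asked when these objectives need to be replaced.

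A counterexample needs only one competing tree. A guarantee must exclude every competitor, including those far from the truth, and must remain valid as the tree grows. In this work we prove such guarantees and show where they end. With likelihood weights and a fixed dropout rate $\alpha<1/2$, the results are as follows.

- **Dropouts set a threshold on edge lengths.** Without false positives, the objective is consistent on all trees with edge-length ratio at most $r$ if and only if $r\le\kappa(\alpha)$. At $\alpha=0.2$, the rate simulated in [13], the threshold is exactly 10. The threshold is unchanged on large trees when $\beta\le n^{-1/2-\delta}$.
- **False positives set a threshold on tree size.** For large $n$ and $\beta\ge n^{-1/2}$, equal edge lengths no longer suffice. Thus, for fixed error rates, equal lengths guarantee consistency at all sizes exactly when $\beta=0$.
- **Below both thresholds, the sample size is optimal in order.** The true tree is recovered from $O(n\log n)$ mutations. If no edge is longer than $O(1/n)$ and $u$ edges fail a local safety condition, only $O(u)$ clades are lost.

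For fixed weights, including the classical unit weights, we show that the transition occurs at $n\beta^2=\Theta(1)$ when the edge-length ratio is bounded and $\alpha$ is small enough.

### 1.1 Related work

**Consistency regions for parsimony.** Felsenstein [5] found a region of branch lengths in which maximum parsimony fails on four taxa. Kim [9] studied inconsistency on larger trees, and Steel [14] gave sufficient conditions for consistency. Our threshold $\kappa(\alpha)$ marks where the analogous region begins for error correction, over all trees at once. The closest work is [13], which supplies the model, the notion of error absorption and the four-leaf example that our extremal trees extend. We know of no earlier consistency guarantee for these objectives that is uniform over trees.

**Guarantees for other single-cell methods.** Han and Molloy [7] proved that a quartet-based estimator of the unrooted tree is consistent under unbiased errors and missingness. HUNTRESS [10] has a recovery guarantee under its own conditions on the data. Our subject is the global optimum of the flip objective.

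**Hierarchical clustering and sample complexity.** Without false positives, the flip cost of a mutation is determined by the size of the smallest clade containing its observed carriers. For pairs of carriers this is Dasgupta's clustering cost [4], whose optima on ultrametric similarities are the generating trees [3]. Larger sets of carriers are the source of the bias studied here. Our finite-sample proof matches an error exponent against the number of trees at a given distance. This is a standard scheme, used for likelihood by Roch and Sly [12]; see [1] for counts of nearby trees.

## 2 Background

### 2.1 Perfect phylogenies with observation errors

We use the model of [13]. A rooted binary tree on the cells $[n]=\{1,\dots,n\}$ is identified with its set of $2n-1$ clades, including the singletons and $[n]$. Each clade $G$ of the true tree $T^*$ has an edge length $p_G>0$, with $\sum_G p_G=1$. The *edge-length ratio* is $\max_G p_G/\min_G p_G$. A clade is *internal* if it is neither a singleton nor $[n]$. A *cherry* is a clade of two cells.

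The data consist of $m$ independent columns. To generate a column, choose $G\in T^*$ with probability $p_G$. Each cell of $G$ drops out independently with probability $\alpha\in(0,1)$, leaving a set $R$ of *survivors*. Each cell outside $G$ is independently a false positive with probability $\beta\in[0,1/2)$. The observed set $x$ consists of the survivors and the false positives.

### 2.2 The minimum flip-cost perfect phylogeny problem (MFCP)

Normalize the cost of a $0\to1$ flip to 1, and let $W>0$ be the cost of a $1\to0$ flip. The cost of a column on a tree $T$ is
$$c_T(x)=\min_{D\in T}\big(|D\setminus x|+W|x\setminus D|\big).$$
A tree is *optimal* if it minimizes the total cost of the $m$ columns. Unit weights correspond to $W=1$. Maximizing the likelihood jointly over trees and mutation placements corresponds to the *likelihood weights* [13]
$$W=\frac{\ln((1-\alpha)/\beta)}{\ln((1-\beta)/\alpha)}.$$
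At $\beta=0$ this means $W=\infty$, the *insertion-only* objective. Every finite $W\ge n$ gives the same costs as $W=\infty$.

For a competitor $T$, write $\Delta=c_T(x)-c_{T^*}(x)$.

► **Definition 1 (Consistency).** *The objective is consistent at $(T^*,p)$ if $\mathbb E\Delta>0$ for every $T\ne T^*$. A tree $T$ beats $T^*$ if $\mathbb E\Delta<0$.*

If some tree beats $T^*$, the law of large numbers shows that $T^*$ is optimal with probability tending to zero as $m\to\infty$.

## 3 The Consistency Region of the MFCP Objective

### 3.1 The two thresholds

Define
$$\kappa(\alpha)=\min_{a\ge2}\ \frac{a}{\sum_{j=1}^{a-1}j\alpha^j}.$$

► **Theorem 2 (Thresholds for consistency).** *Fix $\alpha\in(0,1/2)$, $r\ge1$ and $\delta>0$, and use likelihood weights. There are $n_0$ and $c>0$ such that the following hold for all $n\ge n_0$.*

*(a) Suppose $\beta\le n^{-1/2-\delta}$ and $r<\kappa(\alpha)$. For every $(T^*,p)$ with edge-length ratio at most $r$, the objective is consistent, and $T^*$ is the unique optimal tree with probability at least $1-6ne^{-cm/n}$.*

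*(b) Suppose $\beta\le n^{-1/2-\delta}$ and $r>\kappa(\alpha)$. Then some true tree with edge-length ratio $r$ is beaten.*

*(c) Suppose $n^{-1/2}\le\beta<1/2$. Then the caterpillar with equal edge lengths is beaten.*

The function $\kappa$ is decreasing. For $\alpha\le1/4$ we have $j\alpha^j\le\alpha/2$ for all $j\ge2$, so the minimum is attained at $a=2$ and $\kappa(\alpha)=2/\alpha$. Direct calculation gives $\kappa(0.3)=6.25$ and $\kappa(1/2)=32/11$. In particular, equal edge lengths lie below the threshold for every $\alpha<1/2$.

This section treats $\beta=0$. Section 4 adds false positives and finite samples and completes the proof.

**Intuition: absorption has a price.** Suppose a true clade $P$ has children $A$ and $B$, and a mutation on $P$ drops out in a cell $i\in B$. A competitor can avoid correcting this error by using a clade that mixes $A$ with $B$ and excludes $i$. That clade separates $i$ from other cells of $B$. A mutation on $B$ observed on both sides of this separation must then be extended to cells of $A$. Savings on one edge therefore force costs one edge below, and $\kappa$ is determined by the best possible rate of exchange.

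False positives act on another scale. Two of them fall on a given pair of cells with probability about $\beta^2$, while a true edge receives about a $1/n$ share of the mutations. These effects balance at $\beta\approx n^{-1/2}$.

### 3.2 Charging absorbed dropouts to the child edges

Let $\langle S\rangle_T$ be the smallest clade of $T$ containing $S$, with $\langle\emptyset\rangle_T=\emptyset$. Put
$$\Delta_0=|\langle R\rangle_T|-|\langle R\rangle_{T^*}|.$$
For the insertion-only objective with $\beta=0$, we have $\Delta=\Delta_0$.

For any set $G$, let $R_G$ retain each cell of $G$ independently with probability $1-\alpha$. Define the random *overshoot* and the mean *absorption* by
$$O_T(G)=|\langle R_G\rangle_T\setminus G|,\qquad \mu_T(G)=\mathbb E\,|G\setminus\langle R_G\rangle_T|.$$
The overshoot vanishes when $G\in T$. Hence
$$\mathbb E\Delta_0=\sum_{G\in T^*}p_G\,\mathbb E O_T(G)-\sum_{G\in T^*}p_G\big(\mu_T(G)-\mu_{T^*}(G)\big).\tag{1}$$
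If a true clade $G$ is not in $T$, then $\langle G\rangle_T\ne G$, and $G$ has a cell in each child of $\langle G\rangle_T$. There is an overshoot whenever these two cells survive, so
$$\Pr(O_T(G)\ge1)\ge(1-\alpha)^2\qquad(G\in T^*\setminus T).\tag{2}$$

For integers $a\ge1$ and $0\le t\le a$, define
$$\psi_a(t)=\sum_{j=a-t+1}^{a}(\alpha^j-\alpha^a),\qquad \varphi_a=\frac{\psi_a(a)}a=\frac{1-\alpha}{a}\sum_{j=1}^{a-1}j\alpha^j.$$
Thus $\varphi_1=0$ and $\max_a\varphi_a=(1-\alpha)/\kappa(\alpha)$. Since $\psi_a(t)$ sums the $t$ smallest terms of $\psi_a(a)$,
$$\psi_a(t)\le\min\{\varphi_a t,\ \alpha/(1-\alpha)\}.\tag{3}$$

► **Lemma 3 (Absorption inequality).** *Let $T$ be any tree, and let $A,B$ be disjoint nonempty sets of sizes $a,b$. Put $t_A=|\langle R_A\rangle_T\cap B|$ and $t_B=|\langle R_B\rangle_T\cap A|$. Then*
$$\mu_T(A\cup B)\le\alpha^b\mu_T(A)+\alpha^a\mu_T(B)+z_{a,b}+\mathbb E\psi_b(t_A)+\mathbb E\psi_a(t_B),$$
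*where $z_{a,b}=a\alpha^a+b\alpha^b-(a+b)\alpha^{a+b}$. If $A$ and $B$ are sibling clades of $T$, then $t_A=t_B=0$ and equality holds.*

**Proof.** We omit the subscript $T$ from $\langle\cdot\rangle$ and write $R_{A\cup B}=R_A\cup R_B$, with $R_A$ and $R_B$ independent. The events $R_B=\emptyset$ and $R_A=\emptyset$ contribute
$$\alpha^b\big(\mu_T(A)+b-\mathbb Et_A\big)\quad\text{and}\quad\alpha^a\big(\mu_T(B)+a-\mathbb Et_B\big)\tag{4}$$
to $\mu_T(A\cup B)$. Their intersection contributes $(a+b)\alpha^{a+b}$, which must be subtracted once.

It remains to count absorbed cells when both survivor sets are nonempty. The contribution of cells in $B$ is the sum of $\Pr(R_A=U)\Pr(R_B=V)$ over all triples
$$(U,V,i),\qquad \emptyset\ne U\subseteq A,\quad \emptyset\ne V\subseteq B,\quad i\in B\setminus\langle U\cup V\rangle.$$
Map such a triple to the pair $(U,V')$, where $V'=V\cup\{i\}$.

The clades $\langle U\cup V\rangle$ and $\langle V'\rangle$ both contain $V$, so they are nested. Only the second contains $i$. Therefore $U\cup V$ lies in one child of $\langle V'\rangle$. By the minimality of $\langle V'\rangle$, the cell $i$ lies in the other child. It follows that $U\subseteq\langle V'\rangle$, and that $i$ is the only element of $V'$ outside the child containing $U$. The pair thus determines $i$, and the map is injective.

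Since $\Pr(R_B=V)=\frac{\alpha}{1-\alpha}\Pr(R_B=V')$, the contribution of cells in $B$ is at most
$$\frac{\alpha}{1-\alpha}\Pr\big(\emptyset\ne R_A\subseteq\langle R_B\rangle\big)=\frac{\alpha}{1-\alpha}\,\mathbb E\big[\alpha^{a-t_B}(1-\alpha^{t_B})\big]=\mathbb E\psi_a(t_B)+\alpha^a\,\mathbb Et_B.$$
Add the symmetric bound for cells in $A$ and combine with (4). The terms in $\mathbb Et_A$ and $\mathbb Et_B$ cancel, which proves the inequality.

If $A$ and $B$ are siblings, then $t_A=t_B=0$, and no cell is absorbed when both survivor sets are nonempty. This gives equality. ◀

A mutation above a true clade $P$ looks like a mutation on $P$ if all its other carriers drop out. We therefore define the *effective length*
$$\omega_P=\sum_{G\in T^*,\,G\supseteq P}p_G\,\alpha^{|G|-|P|}.$$
The exponents in this finite sum are distinct, so $\omega_P<\max_Gp_G/(1-\alpha)$. Let $\mathcal I$ be the set of internal clades of $T^*$. For $B\in\mathcal I$, let $P(B)$ be its parent and $a(B)$ the size of its sibling.

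► **Lemma 4 (Total absorption).** *For every tree $T$,*
$$\sum_{G\in T^*}p_G\big(\mu_T(G)-\mu_{T^*}(G)\big)\le\sum_{B\in\mathcal I}\omega_{P(B)}\,\mathbb E\min\Big\{\varphi_{a(B)}O_T(B),\ \frac{\alpha}{1-\alpha}\Big\}.$$

**Proof.** Let $g=\mu_T-\mu_{T^*}$, which vanishes on singletons. Let $\Psi_B$ be the expectation on the right, with $\Psi_B=0$ for singletons. Suppose $P\in T^*$ has children $A,B$. Apply Lemma 3 to $T$ and subtract the equality for $T^*$. Using (3), $t_A\le O_T(A)$ and $t_B\le O_T(B)$, we obtain
$$g(P)\le\alpha^{|P|-|A|}g(A)+\alpha^{|P|-|B|}g(B)+\Psi_A+\Psi_B.$$
By induction, $g(G)\le\sum_{B\in\mathcal I:\,P(B)\subseteq G}\alpha^{|G|-|P(B)|}\Psi_B$. Multiply by $p_G$ and sum over $G$. ◀

### 3.3 Without false positives, a local condition gives global optimality

Define the *slack* of $B\in\mathcal I$ by
$$\sigma_B=p_B-\varphi_{a(B)}\,\omega_{P(B)}.$$

► **Theorem 5 (Local criterion).** *Let $\alpha\in(0,1)$ and $\beta=0$, and use the insertion-only objective. For every $(T^*,p)$ and every competitor $T$,*
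$$\mathbb E\Delta\ge\sum_{B\in\mathcal I}\sigma_B\,\mathbb EO_T(B).$$
*In particular, the objective is consistent if all slacks are positive. Conversely, for every cherry $B\in\mathcal I$ there is a competitor with $\mathbb E\Delta=a(B)(1-\alpha)^2\sigma_B$. Positive slack is therefore necessary at every such cherry.*

**Proof.** The inequality follows from (1) and Lemma 4. Every $T\ne T^*$ lacks some clade of $\mathcal I$, so (2) gives consistency when all slacks are positive.

Now let $B=\{i,j\}$ have parent $P$ and sibling $A$ of size $a$. Form $T$ by replacing the clade $B$ with $A\cup\{i\}$. There are two cases in which $\Delta_0\neq0$.

- If $R=B$, then $\Delta_0=a$. This has probability $(1-\alpha)^2(p_B+\alpha^a\omega_P)$.
- If $R$ consists of $i$ and a nonempty subset of $A$, then $\Delta_0=-1$. This has probability $\omega_P\,\alpha(1-\alpha)(1-\alpha^a)=a(1-\alpha)^2(\varphi_a+\alpha^a)\,\omega_P$.

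Hence $\mathbb E\Delta_0=a(1-\alpha)^2\sigma_B$. ◀

► **Corollary 6 (Exact threshold without false positives).** *In the setting of Theorem 5:*

*(a) The objective is consistent on every caterpillar, for all edge lengths.*

*(b) For $r\ge1$, it is consistent on all trees of all sizes with edge-length ratio at most $r$ if and only if $r\le\kappa(\alpha)$.*

**Proof.** In a caterpillar, $a(B)=1$ and $\sigma_B=p_B$ for every $B\in\mathcal I$. This proves (a).

If $r\le\kappa(\alpha)$, then $\sigma_B>\min_Gp_G-\max_Gp_G/\kappa(\alpha)\ge0$, and Theorem 5 gives consistency.

If $r>\kappa(\alpha)$, construct the following *extremal tree*. Choose $a$ maximizing $\varphi_a$. Join a cherry $B$ to any clade of size $a$, and attach the other $n-a-2$ cells one at a time above them. Give $B$ length $q$ and every other edge length $rq$. Normalization gives $q\ge1/(2rn)$, and
$$\sigma_B=q\Big(1-\frac r{\kappa(\alpha)}\big(1-\alpha^{n-a-1}\big)\Big).\tag{5}$$
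This is negative for large $n$, so the extremal tree is beaten. ◀

## 4 False Positives and Finite Samples

### 4.1 Rare false positives preserve the threshold

The next theorem allows false positives, finitely many mutations, and some edges that fail the local condition.

► **Theorem 7 (Recovery).** *Fix $\alpha\in(0,1)$ and $\Lambda,\tau,\theta>0$. There are constants $W_0,c,C>0$ with the following property. Suppose that*
$$W_0\le W<\infty\qquad\text{and}\qquad n\beta^2e^{\theta W}\le c.\tag{6}$$
*Suppose also that every edge has length at most $\Lambda/n$, and that at most $u$ internal clades have slack less than $\tau/n$. Then, with probability at least $1-6ne^{-cm/n}$, every optimal tree contains all but at most $Cu$ clades of $T^*$. If $u=0$, the objective is also consistent.*

► **Proposition 8 (Sharpness).** *Fix $\alpha\in(0,1)$, $\theta>0$, and $r\ge1$ with $r>\kappa(\alpha)$. There are $W_0,c,n_0>0$ such that the extremal tree is beaten whenever (6) holds and $n\ge n_0$.*

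Both proofs are in Appendix A. A continuity argument from $\beta=0$ would not suffice, because (6) permits on the order of $\sqrt n$ false positives in every column. We show instead that false positives affect the comparison of two trees only through the clades on which they differ. If the trees differ in $k$ clades, the perturbation is a small multiple of $k/n$. Lemma 4 supplies a margin of order $k/n$ to absorb it.

### 4.2 Frequent false positives create spurious branches

► **Lemma 9 (A spurious cherry).** *Fix $\rho\in(0,1)$, and let $n$ be sufficiently large in terms of $\rho$. Suppose that $\beta\ge1/n$ and that some $\lambda>0$ satisfies*
$$(1-\beta)e^{-\lambda}+\beta e^{\lambda W}\le\rho\qquad\text{and}\qquad e^{-\lambda W}\le\rho.$$
*If $n\beta^2W>30/(1-\rho)$, the caterpillar with equal edge lengths is beaten by a tree with a second cherry.*

Here and in the appendix we use the additive *score*
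$$s(D)=W|D\cap x|-|D\setminus x|,\qquad M_T=\max_{D\in T}s(D).$$
Since $c_T(x)=W|x|-M_T$, we have $\Delta=M_{T^*}-M_T$.

**Proof of Lemma 9.** Let $T^*$ consist of the singletons and the sets $[j]$. For $n/2<t<n$, form $T_t$ by replacing $[t]$ with $\{t,t+1\}$, and let $\Delta_t$ be its cost difference.

We first bound the loss. Since $s([t+1])\ge s([t])-1$, we have $\Delta_t\le1$. Moreover, $\Delta_t>0$ only if $[t]$ is the unique maximizer of the score in $T^*$. In each column this holds for at most one $t$. There are at least $n/3$ choices of $t$, so we may fix one with $\mathbb E\max\{\Delta_t,0\}\le3/n$.

We next bound the gain. With probability at least $1/5$, the mutation lies on a singleton $\{g\}$ with $g>n/2$ and $g\notin\{t,t+1\}$. Condition on such a $g$, and put $N_j=s([j]\setminus\{g,t,t+1\})$ and $h=\lfloor n/2\rfloor$. The process $e^{\lambda N_j}$ is a nonnegative supermartingale starting at 1, and $\mathbb Ee^{\lambda N_h}\le\rho^h$. Also $e^{\lambda W}\le1/\beta\le n$. The maximal inequality gives
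$$\Pr\big(\max_jN_j>W\big)\le\rho,\qquad \Pr\big(\max_{j\ge h}N_j>-2W\big)\le n^2\rho^h\le\frac{1-\rho}2.$$
Outside these two events, $M_{T^*}\le W$, whatever the states of the three omitted cells. Independently, both $t$ and $t+1$ are false positives with probability $\beta^2$, and then $M_{T_t}\ge2W$. Therefore
$$\mathbb E\Delta_t\le\frac3n-\frac{(1-\rho)\beta^2W}{10}<0.\qquad ◀$$

We can now prove the main theorem.

**Proof of Theorem 2.** We may assume $\delta\le1/2$. Take $\theta=\frac\delta2\ln(1/\alpha)$. Uniformly over $0<\beta\le n^{-1/2-\delta}$, the likelihood weight tends to infinity with $n$, and it is eventually at most $2\ln(1/\beta)/\ln(1/\alpha)$. Hence
$$n\beta^2e^{\theta W}\le n\beta^{2-\delta}\le n^{-\delta},$$
and (6) holds for large $n$. If $\beta=0$, use the equivalent weight $W=n$.

An edge-length ratio of at most $r$ implies $1/(2rn)\le p_G\le r/n$. For $r<\kappa(\alpha)$, every slack is then at least $(1-r/\kappa(\alpha))/(2rn)$. Theorem 7 with $u=0$ gives (a), and Proposition 8 gives (b).

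For (c), apply Lemma 9 with $\lambda=\frac12\ln((1-\beta)/\alpha)$. Its two expressions are
$$\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\le\frac{\sqrt\alpha+\sqrt{1-\alpha}}{\sqrt2}\qquad\text{and}\qquad\sqrt{\frac\beta{1-\alpha}}\le\frac1{\sqrt{2(1-\alpha)}}.$$
Both bounds are less than 1 and depend only on $\alpha$. Finally, $W\ge\ln((1-\alpha)/\beta)/\ln(1/\alpha)$. Thus $n\beta^2W=\Omega(\ln n)$ for $n^{-1/2}\le\beta\le n^{-1/4}$, and $n\beta^2W=\Omega(\sqrt n)$ for $n^{-1/4}\le\beta<1/2$. ◀

### 4.3 Fixed weights have the same false positive threshold

► **Proposition 10 (Fixed weights).** *Fix $W\in(0,\infty)$ and $r\ge1$. There are $\alpha_0,\beta_0,c,C,n_0>0$ such that:*

*(a) If $\alpha\le\alpha_0$ and $n\beta^2\le c$, the conclusions of Theorem 2(a) hold for every $(T^*,p)$ with edge-length ratio at most $r$.*

*(b) If $n\ge n_0$, $\beta\le\beta_0$ and $n\beta^2\ge C$, the caterpillar with equal edge lengths is beaten, for every $\alpha$.*

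The proof is in Appendix A.5.

### 4.4 The number of mutations is optimal

The following is the usual coupon-collector bound. It holds for all error rates, including zero.

► **Proposition 11.** *If $m\le n\ln n$, then for every estimator there is a tree with equal edge lengths that it recovers with probability $o(1)$ as $n\to\infty$.*

**Proof.** Fix a tree with $\lfloor n/3\rfloor$ disjoint clades of size three. Resolve each of them independently and uniformly in one of its three ways. Let $N$ count those whose cherry edge receives no mutation. Then $\mathbb EN=\lfloor n/3\rfloor(1-\frac1{2n-1})^m\ge n^{1/2-o(1)}$. The indicators counted by $N$ are negatively correlated, so $\operatorname{Var}N\le\mathbb EN$ and $N\to\infty$ in probability. Given the placements of the mutations, the data are independent of these $N$ resolutions. The average success probability is therefore at most $\mathbb E3^{-N}=o(1)$. ◀

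## 5 Discussion

The two kinds of error limit error correction in different ways. Dropouts alone cause inconsistency of the insertion-only objective only when some edge is short compared with the effective length of its parent. They never make a branching tree beat a linear one. False positives can do exactly that, even with equal edge lengths, once the number of cells reaches the order of $\beta^{-2}$. This distinction matters when flip objectives are used to decide between linear and branched evolution [15].

The slack condition also suggests an explanation for the simulations in [13]. Nearly equal lengths lie well inside the threshold $\kappa(0.2)=10$. A heavy trunk raises the effective lengths near the root, and caterpillars have positive slack for all lengths. This comparison is qualitative, since those simulations use small trees with $\beta=0.01$.

Several questions remain. We have not optimized the constants for $\beta>0$, so $\beta^{-2}$ is a scale and not a numerical rule for experiments. Theorem 2 leaves open the case $r=\kappa(\alpha)$ with $\beta>0$, and the subpolynomial factors in the false positive threshold. The exact edge-length threshold for unit weights is unknown. The finite-sample results require all lengths to be $O(1/n)$, which excludes a trunk carrying a constant share of the mutations. Finally, our guarantees concern the global optimum, which is NP-hard to find in the worst case [2].

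## A Proofs

### A.1 Moment and counting bounds

Throughout, $G$ is the true clade of a random column, $R$ is its survivor set, and all edge lengths are at most $\Lambda/n$. Write $d(H,G)=|H\setminus G|+|G\setminus H|$. Since $s(G)=(W+1)|R|-|G|$,
$$s(D)\ge s(G)+|G|-|D|\qquad\text{whenever }D\supseteq R,\tag{7}$$
with equality if $D$ contains no false positive.

Suppose that $\lambda>0$ and $\rho\in(0,1)$ satisfy
$$\alpha e^\lambda+e^{-\lambda W}\le\rho,\qquad e^{-\lambda}+\beta e^{\lambda W}\le\rho.\tag{8}$$
Put
$$\nu=\frac{n\beta^2e^{2\lambda W}}{(1-\rho)^3},\qquad \Gamma=\sum_{j\ge0}(j+1)(2j+1)\rho^{j/2}.$$
For a nonempty set $H$, define
$$Z_H=\begin{cases}e^{\lambda(s(H)-s(G))}&\text{if }H\cap G\ne\emptyset,\\ e^{\lambda s(H)}\,\mathbf 1\{|H\cap x|\ge2\}&\text{if }H\cap G=\emptyset.\end{cases}$$
Call $H$ *active* if $Z_H\ge1$. A set disjoint from $G$ with score greater than $W$ contains two false positives, so it is active.

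Given $G$, condition (8) bounds $\mathbb Ee^{-\lambda s(\{i\})}$ for $i\in G$, and $\mathbb Ee^{\lambda s(\{i\})}$ for $i\notin G$, by $\rho$. By independence,
$$\mathbb E[Z_H\mid G]\le\begin{cases}\rho^{d(H,G)}&\text{if }H\cap G\ne\emptyset,\\ \binom{|H|}2\beta^2e^{2\lambda W}\rho^{|H|-2}\le\nu/n&\text{if }H\cap G=\emptyset.\end{cases}\tag{9}$$
The second line sums over pairs of false positives and uses $\sum_h\binom h2\rho^{h-2}=(1-\rho)^{-3}$.

► **Lemma 12 (Few nearby clades).** *For any nonempty $H$ and any tree $T$, at most $(j+1)(2j+1)$ clades $D\in T$ meet $H$ and satisfy $d(D,H)\le j$. Consequently, $\sum_{D\in T:\,D\cap H\ne\emptyset}\rho^{d(D,H)/2}\le\Gamma$.*

**Proof.** Fix $\min\{j+1,|H|\}$ cells of $H$. Every such $D$ contains one of them. The clades containing a given cell have distinct sizes, and $|D|$ lies within $j$ of $|H|$. ◀

Applying Lemma 12 to $T^*$ and averaging (9) over $G$ gives
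$$\mathbb EZ_H\le(\Lambda\Gamma+\nu)/n.\tag{10}$$

We also record that
$$\Delta<0\quad\Longrightarrow\quad Z_H\ge e^{\lambda|\Delta|}\ \text{ for some }H\in T\setminus T^*.\tag{11}$$
To see this, let $H$ attain $M_T$. Then $s(H)=M_{T^*}+|\Delta|$, so $H\notin T^*$. If $H$ meets $G$, use $M_{T^*}\ge s(G)$. Otherwise, note that $\Delta\ne0$ forces $x\ne\emptyset$. A singleton then has score $W$, so $s(H)\ge W+|\Delta|$.

► **Lemma 13 (Union bound).** *Let $\eta,c>0$ and $k_0\ge0$. Suppose that $\mathbb Ee^{-\eta\Delta}\le e^{-ck/n}$ for every tree $T$ with $k=|T^*\setminus T|>k_0$. Then each such tree has $\mathbb E\Delta>0$. With probability at least $1-6ne^{-cm/n}$, none of them is optimal.*

**Proof.** The first claim is Jensen's inequality. By Markov's inequality, such a tree has total cost at most that of $T^*$ with probability at most $e^{-cmk/n}$.

To count these trees, choose the $k$ lost clades, in at most $n^k/k!$ ways, and contract their edges. A node formed by contracting $k_i$ edges has $k_i+2$ children, and hence $(2k_i+1)!!\le3^{k_i}k_i!$ binary resolutions. There are therefore at most $(3n)^k$ trees for each $k$. The failure probability is at most $\sum_{k\ge1}(3ne^{-cm/n})^k$. This is at most $6ne^{-cm/n}$ whenever the latter is at most 1. ◀

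### A.2 Most columns behave as if there were no false positives

Let $J,K$ be positive integers with $W\ge J+K$. Among the clades of $T$ that meet $G$, call $D$ *near* if $d(D,G)\le J$, and *far* otherwise. A column is *$T$-regular* if:

1. no near clade contains a false positive;
2. every far clade has score at most $s(G)-K$;
3. every clade of $T$ disjoint from $G$ has score at most $W$.

By Lemma 12, (9) and Markov's inequality, the probability of irregularity given any $G$ is at most
$$\varepsilon=J(J+1)(2J+1)\beta+e^{\lambda K}\rho^{J/2}\Gamma+2\nu.$$

► **Lemma 14 (Localization).** *Let $T$ be any tree.*

*(a) For every nonempty $H$, the probability that $H$ is active and the column is not $T$-regular is at most $(\Lambda\Gamma\sqrt\varepsilon+\varepsilon)/n$.*

*(b) On a $T$-regular column with $R=\emptyset$, a singleton attains $M_T$. On a $T$-regular column with $R\ne\emptyset$,*
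$$M_T\le s(G)+\max\{|G|-|\langle R\rangle_T|,\ -K\}.$$

**Proof.** (a) Given a clade $G$ that meets $H$, the probability is at most $\min\{\varepsilon,\rho^{d(H,G)}\}\le\sqrt\varepsilon\,\rho^{d(H,G)/2}$. Given a clade $G$ disjoint from $H$, it is at most $\nu/n\le\varepsilon/n$. Average over $G$ using Lemma 12.

(b) If $R=\emptyset$, the clades meeting $G$ have negative score, and all others have score at most $W$. So a singleton in $x$ attains the maximum, or any singleton if $x=\emptyset$.

Suppose $R\ne\emptyset$. A singleton in $R$ has score $W$, so the maximum is attained by a clade $D$ that meets $G$. If $D$ is far, the bound holds by definition. If $D$ is near and contains $R$, equality holds in (7), and $|D|\ge|\langle R\rangle_T|$. If $D$ is near and omits a survivor, then $s(G\setminus D)\ge W-J\ge K$ and $s(D\setminus G)\le0$. Hence $s(D)\le s(G)-K$. ◀

**Choice of parameters.** Given $\alpha$ and $\theta$, fix $\lambda\in(0,\theta/2]$ with $\alpha e^\lambda<1$. Fix $\rho$ strictly between $\max\{\alpha e^\lambda,e^{-\lambda}\}$ and 1. This fixes $\Gamma$. Condition (6) implies $\beta e^{\lambda W}\le\sqrt c$ and $\nu\le c/(1-\rho)^3$. So for any $K$ and any $\varepsilon_0\in(0,1]$, we can choose $J$ large, then $W_0$ large and $c$ small, so that (6) implies
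$$\text{(8)},\qquad W\ge J+K,\qquad \varepsilon\le\varepsilon_0.$$
The constants $\lambda,\rho,\Gamma$ do not depend on $K$ or $\varepsilon_0$.

### A.3 Proof of Theorem 7

Set
$$L=\frac{\Lambda\alpha}{(1-\alpha)^2},\qquad\gamma=(1-\alpha)^2\tau,\qquad K=\lceil1+L/\tau\rceil,\qquad C=2(1+L/\gamma).$$
We choose $\varepsilon_0$ in Step 3. Fix a tree $T$ with $k=|T^*\setminus T|>Cu$. Let $\mathcal H$ consist of the $2k$ clades that belong to exactly one of $T$ and $T^*$. Define
$$\Delta_K=\min\{\Delta_0,\ |G|-|\langle R\rangle_{T^*}|+K\},\qquad Y=\min\{\Delta,\Delta_K\}.$$

**Step 1: the margin survives truncation.** Since $\langle R\rangle_{T^*}\subseteq G$,
$$\Delta_K\ge\min\{|\langle R\rangle_T\setminus G|,\,K\}-|G\setminus\langle R\rangle_T|+|G\setminus\langle R\rangle_{T^*}|.$$
Take expectations and apply Lemma 4:
$$\mathbb E\Delta_K\ge\sum_{B\in\mathcal I}\mathbb E\Big[p_B\min\{O_T(B),K\}-\omega_{P(B)}\min\Big\{\varphi_{a(B)}O_T(B),\frac\alpha{1-\alpha}\Big\}\Big].$$
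The subtracted term never exceeds $L/n$, so every summand is at least $-L/n$.

Suppose $\sigma_B\ge\tau/n$, which also gives $p_B\ge\tau/n$. The bracket is zero if $O_T(B)=0$. It is at least $\sigma_BO_T(B)\ge\tau/n$ if $1\le O_T(B)\le K$. It is at least $(\tau K-L)/n\ge\tau/n$ if $O_T(B)>K$. At least $k-u$ such clades $B$ are missing from $T$. By (2),
$$\mathbb E\Delta_K\ge\frac{\gamma(k-u)-Lu}{n}\ge\frac{\gamma k}{2n}.\tag{12}$$

**Step 2: fluctuations come only from $\mathcal H$.** Let $Z=e^{\lambda K}\sum_{H\in\mathcal H}Z_H$. Since $\nu\le1$, inequality (10) gives
$$\mathbb EZ\le C_1k/n,\qquad C_1=2e^{\lambda K}(\Lambda\Gamma+1).$$
We claim that, for each $X\in\{\Delta_K,Y\}$,
$$X\ne0\quad\Longrightarrow\quad e^{\lambda|X|}\le Z\ \text{ and some }H\in\mathcal H\text{ is active}.\tag{13}$$

- If $\Delta_K<0$, then $\Delta_K=\Delta_0$. The clade $H=\langle R\rangle_T$ is smaller than $\langle R\rangle_{T^*}$, so it is not in $T^*$. By (7), $s(H)-s(G)\ge|G|-|H|\ge|\Delta_0|$.
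- If $\Delta_K>0$, then $\Delta_0>0$, so $H=\langle R\rangle_{T^*}$ is not in $T$. By (7), $s(H)-s(G)\ge|G|-|H|\ge\max\{0,\Delta_K-K\}$.

In both cases $R\ne\emptyset$, so $H$ meets $G$. This proves (13) for $\Delta_K$. If $Y>0$, then $Y\le\Delta_K$. If $Y<0$, then either $Y=\Delta_K$, or $Y=\Delta$ and (11) applies. This proves (13) for $Y$.

**Step 3: the perturbation is small.** We show that $\Delta\ge\Delta_K$ on every $T$-regular column. If $R=\emptyset$, Lemma 14(b) gives $\Delta\ge0=\Delta_K$. If $R\ne\emptyset$, then (7) gives $M_{T^*}\ge s(G)+|G|-|\langle R\rangle_{T^*}|$. Subtracting the bound in Lemma 14(b) gives the claim.

Thus $Y\ne\Delta_K$ requires an irregular column. By (13), it also requires an active member of $\mathcal H$. Lemma 14(a) gives
$$\Pr(Y\ne\Delta_K)\le C_1\sqrt\varepsilon\,k/n.$$
Since $y^2\le e^y$ for $y\ge0$, (13) also gives $(\Delta_K-Y)^2\le4Z/\lambda^2$. By Cauchy–Schwarz,
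$$\mathbb E(\Delta_K-Y)\le\frac{2C_1\varepsilon^{1/4}}\lambda\cdot\frac kn.$$
The constant $C_1$ does not depend on $\varepsilon_0$. Choose $\varepsilon_0$ so that the first factor on the right is at most $\gamma/4$. With (12), this gives $\mathbb EY\ge\gamma k/(4n)$.

**Step 4: the exponential moment.** For $0<\eta\le\lambda/2$, Taylor's theorem and (13) give
$$e^{-\eta\Delta}\le e^{-\eta Y}\le1-\eta Y+\tfrac12\eta^2Y^2e^{\eta|Y|}\le1-\eta Y+2\eta^2Z/\lambda^2.$$
Take $\eta=\min\{\lambda/2,\ \gamma\lambda^2/(16C_1)\}$. Then $\mathbb Ee^{-\eta\Delta}\le1-\eta\gamma k/(8n)$. Decrease $c$, if necessary, so that $c\le\eta\gamma/8$. Lemma 13 with $k_0=Cu$ completes the proof. ◀

### A.4 Proof of Proposition 8

Let $T^*$ be the extremal tree. Let $B=\{i,j\}$ be its short cherry, with sibling $A$ of size $a$ and parent $P$. Let $T$ replace $B$ with $A\cup\{i\}$. By the proof of Theorem 5 and (5), there is $c_0>0$ such that $\mathbb E\Delta_0\le-c_0/n$ for all large $n$. Use Appendix A.2 with $\Lambda=r$ and $K=1$.

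On a $T^*$-regular column we have $\Delta\le\Delta_0$. If $R=\emptyset$, this holds because a singleton attains $M_{T^*}$. Otherwise, Lemma 14(b) gives $M_{T^*}\le s(G)+|G|-|\langle R\rangle_{T^*}|$, and (7) gives $M_T\ge s(G)+|G|-|\langle R\rangle_T|$.

On any column, $\Delta>0$ implies $s(B)=M_{T^*}>M_T\ge W$ and $s(B)\ge s(G)$. In that case $B$ is active and $\Delta\le s(B)-s(P)\le a$. Similarly, $\Delta_0<0$ implies $\Delta_0=-1$ and $\langle R\rangle_T=A\cup\{i\}$, and this clade is active by (7).

Hence $\Delta-\Delta_0\le a+1$ always. This difference is positive only on an irregular column on which one of the two clades is active. By Lemma 14(a),
$$\mathbb E\Delta\le\frac{-c_0+2(a+1)(r\Gamma\sqrt\varepsilon+\varepsilon)}n.$$
This is negative when $\varepsilon_0$ is small enough. ◀

### A.5 Proof of Proposition 10

(a) Let $\rho\in(0,1)$ be small, and put $\Gamma'=\sum_{j\ge1}(j+1)(2j+1)\rho^j$, which tends to zero with $\rho$. Choose $\lambda$ with $e^{-\lambda}\le\rho/2$ and $e^{-\lambda W}\le\rho/2$, and set $\alpha_0=\rho e^{-\lambda}/2$. For small enough $c$, the hypotheses imply (8) and $\nu\le\rho$.

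Fix $T$ with $k=|T^*\setminus T|\ge1$. A clade $H\in T\setminus T^*$ differs from every true clade. So (9) and Lemma 12 give $\mathbb EZ_H\le(r\Gamma'+\rho)/n$. By (11),
$$\mathbb E\big[e^{-\lambda\Delta}\mathbf 1\{\Delta<0\}\big]\le k(r\Gamma'+\rho)/n.$$

With probability at least $k/(2rn)$, the clade $G$ is missing from $T$. Given such a $G$, the following all hold with probability at least $1-3\rho-2\Gamma'$:

- $R\ne\emptyset$;
- $Z_D\le1/2$ for every $D\in T$ that meets $G$;
- $s(D)\le W$ for every $D\in T$ disjoint from $G$.

On this event a clade meeting $G$ attains $M_T$, so $e^{-\lambda\Delta}\le e^{\lambda(M_T-s(G))}\le1/2$. Therefore
$$\mathbb Ee^{-\lambda\Delta}\le1+\frac kn\Big(r\Gamma'+\rho-\frac{1-3\rho-2\Gamma'}{4r}\Big)\le1-\frac k{8rn}$$
when $\rho$ is small enough. Take $c\le1/(8r)$ and apply Lemma 13 with $k_0=0$.

(b) Choose $\beta_0>0$ with $e^{-1}+\beta_0e^W\le1/2$. Apply Lemma 9 with $\lambda=1$ and $\rho=\max\{1/2,e^{-W}\}$, taking $C>\max\{1,\ 30/((1-\rho)W)\}$. ◀
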